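\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cube}{[0,1]^d}
\newcommand{\holder}{\Sigma(\beta,L)}
\newcommand{\supf}{\sup_{f\in\holder}}
\newcommand{\fa}{f^{(\alpha)}}
\newcommand{\hfa}{\hat f^{(\alpha)}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Passive and sequential minimax rates for gradient-free minimization of smooth functions and their derivatives:\\ short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a $k$-th order partial derivative of a $\beta$-H\"older function on $\cube$ from $T$ noisy function values. Paquier, Tsybakov, Portier and Kalan state that the minimax cumulative regret over sequential designs is of order $T^{\frac{\beta+d+k}{2\beta+d}}\log(T)^{\frac{\beta-k}{2\beta+d}}$. We give a short, self-contained proof of their upper bounds, for the same estimators and under the same assumptions. Their lower bound, however, is false for sequential designs, so their theorem cannot be proved as stated. We prove that their rate is the minimax rate over passive designs, and that the minimax rate over sequential designs is $T^{\frac{\beta+d+k}{2\beta+d}}$, with no logarithm, for all $d\ge1$ and $0\le k<\beta$. Both rates are attained in polynomial time.
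\end{abstract}

\section{Introduction}

A learner queries an unknown function $f:\cube\to\real$ at points $X_1,\dots,X_T$ and receives
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,
\end{equation}
where $\xi_i$ is noise. The design is \emph{sequential} if $X_i$ may depend on the earlier responses, and \emph{passive} if it may not. After the $i$-th response, the learner recommends a point $\hat z_i$, which need not be a query point, with the goal of making a given partial derivative $\fa$ of order $k$ small. With
\[
r_f(z)=\fa(z)-\min_{x\in\cube}\fa(x),
\]
the simple regret is $\E_f\, r_f(\hat z_T)$ and the cumulative regret is $\sum_{i=1}^T\E_f\, r_f(\hat z_i)$. All that is known about $f$ is that it is $\beta$-H\"older for some given $\beta>k$. We write
\[
\kappa=\frac{\beta-k}{2\beta+d},\qquad \psi_T=\Big(\frac{\log T}{T}\Big)^{\kappa}.
\]

Most earlier work concerns $k=0$. For $d=1$ and $\beta\le1$, the bandit algorithms of \citet{K04} and \citet{AOS07} have cumulative regret $O(T\psi_T)$. The logarithm can be removed by running the finite-armed policies of \citet{AB10} on a discretization. This is done by \citet[Section~2.2]{BSY11} for $\beta=1$ and any $d$, and by \citet[Proposition~1]{H19} in a setting that covers $\beta\le 1$, $d=1$. For arbitrary $\beta$ and $d$, \citet{WBS19} proved a lower bound of order $T^{-\kappa}$ on the simple regret. Their upper bound, and that of \citet{LWS21}, match it up to powers of $\log T$. The minimization of derivatives under strong convexity is studied by \citet{ALT26}.

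The work closest to ours is \citet{PTPK}, called PTPK below. Its main result is that $T\psi_T$ is the minimax cumulative regret over sequential designs for all $0\le k<\beta$. The upper bound (their Theorems~1 and~2) uses a local polynomial estimator with i.i.d.\ uniform queries. The lower bound (their Theorem~3) is stated for all sequential designs, but one step of its proof requires a passive design. In the special cases mentioned above, its statement already conflicts with \citet{BSY11} and \citet{H19}. We show that it fails for every $\beta$, $d$ and $k$. Accordingly, we do not prove the result of PTPK as stated. What we prove is the following.

\begin{itemize}
\item We obtain all the upper bounds of PTPK at full strength, including the sup-norm bound for the local polynomial estimator, from one scalar maximal inequality and one deterministic inequality. Both are proved here.
\item We construct a polynomial time sequential algorithm with simple regret $O(T^{-\kappa})$ and cumulative regret $O(T^{1-\kappa})$, which refutes Theorem~3 of PTPK. It applies the median elimination of \citet{EMM06} to the cells of a partition. To our knowledge, these bounds are new for $\beta>1$, and hence for $k\ge1$.
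\item We prove matching lower bounds for both kinds of design from a single construction. Sequential designs therefore beat passive ones by a factor of exact order $(\log T)^{\kappa}$.
\end{itemize}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:upper} treats the local polynomial estimator, and Section~\ref{sec:poly} the two polynomial time algorithms. Section~\ref{sec:lower} gives the lower bounds and locates the error in PTPK. The proofs are in the appendices.

\section{Definitions and notation}\label{sec:def}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\infty$ for the sup-norm of a vector or of a function on $\cube$. For $s\in\mathbb N^d$, we use the usual multi-index notation $|s|=\sum_j s_j$, $s!$, $x^s$ and $f^{(s)}$. The letters $c,C,C_1$ stand for positive constants that may vary between occurrences. They may depend on $\beta,d,L$, on the noise parameters, and on the kernel $K$ and the constant $a$ introduced below. They never depend on $f$ or on the number of observations. Throughout, $T\ge2$.

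\begin{Definition}[H\"older class]
Let $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$. The class $\holder$ consists of the $\ell$ times continuously differentiable $f:\cube\to\real$ with
\[
\max_{|s|\le\ell}\|f^{(s)}\|_\infty+\max_{|s|=\ell}\,\sup_{x\ne y}\frac{|f^{(s)}(x)-f^{(s)}(y)|}{\|x-y\|^{\beta-\ell}}\le L .
\]
\end{Definition}

Fix $\alpha\in\mathbb N^d$ with $|\alpha|=k\le\ell$. Let $x^*$ be a minimizer of $\fa$ and put $\rho=\min(1,\beta-k)$. Let $p_x$ be the Taylor polynomial of $f$ of degree $\ell$ at $x$. For $f\in\holder$, $x,y\in\cube$ and $|s|\le\ell$, Taylor's formula and the definition give
\begin{equation}\label{taylor}
|f^{(s)}(y)-p_x^{(s)}(y)|\le C\|y-x\|^{\beta-|s|},\qquad r_f(y)\le \min\big(2L,\;C\|y-x^*\|_\infty^{\rho}\big).
\end{equation}

Let $\tau$ be the learner's randomization, whose law does not depend on $f$, and let $\mathcal F_i$ be the $\sigma$-field generated by $\tau$ and $(X_t,Y_t)_{t\le i}$. A \emph{sequential strategy} consists of $\mathcal F_{i-1}$-measurable queries $X_i$ and $\mathcal F_i$-measurable recommendations $\hat z_i$. It is \emph{passive} if all queries are functions of $\tau$ alone. This includes deterministic and i.i.d.\ designs. The minimax regrets are
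\[
R_T^*=\inf\supf\sum_{i=1}^T\E_f\,r_f(\hat z_i),\qquad R_T^S=\inf\supf\E_f\,r_f(\hat z_T),
\]
with infima over sequential strategies. Restricting the infima to passive strategies defines $R^*_{T,\mathrm{pas}}$ and $R^S_{T,\mathrm{pas}}$. Since $0<\kappa<1/2$, we have
\begin{equation}\label{sums}
\sum_{i=1}^T i^{-\kappa}\le 2T^{1-\kappa},\qquad 2L+\sum_{i=2}^T\psi_i\le CT\psi_T .
\end{equation}

\section{Upper bound}\label{sec:upper}

If $\hat z$ minimizes a function $g$ over a set $G\subseteq\cube$, then comparing $g(\hat z)$ with $g(z)$ for $z\in G$ gives
\begin{equation}\label{plugin}
r_f(\hat z)\le 2\|g-\fa\|_\infty+\inf_{z\in G}r_f(z).
\end{equation}
As in PTPK, we take for $g$ a local polynomial estimator.

\subsection{Sup-norm error of the local polynomial estimator}

The assumptions and the estimator are those of PTPK.

\begin{description}
\item[Assumption 1] The pairs $(X_i,\xi_i)$ are independent, and each $X_i$ is uniform on $\cube$.
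\item[Assumption 2] For some $\sigma>0$, all $i$ and all $t\in\real$, $\E[e^{t\xi_i}\mid X_i]\le e^{\sigma^2t^2/2}$.
\item[Assumption 3] The kernel $K:\real^d\to[0,\infty)$ is Lipschitz and compactly supported, and there are $c_K,\Delta>0$ such that $K(u)\ge c_K$ for $\|u\|\le\Delta$.
\end{description}

Let $U(u)=(u^s/s!)_{|s|\le\ell}$. For a bandwidth $h>0$, set
\[
A(x)=\frac1{Th^d}\sum_{i=1}^TY_i\,(UK)\Big(\frac{X_i-x}{h}\Big),\qquad
B(x)=\frac1{Th^d}\sum_{i=1}^T(UU^\top K)\Big(\frac{X_i-x}{h}\Big).
\]
The kernel-weighted least squares fit of a polynomial of degree $\ell$ around $x$ has normal equations
\begin{equation}\label{normal}
B(x)\hat\theta(x)=A(x).
\end{equation}
Take any measurable solution, and let $\hfa_T(x)$ be the projection of $h^{-k}\hat\theta_\alpha(x)$ onto $[-L,L]$.

\begin{Proposition}[Sup-norm risk]\label{prop:lpe}
Under Assumptions 1--3, if $h=a(\log T/T)^{1/(2\beta+d)}$ with $a>0$, then
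\[
\supf\E_f\|\hfa_T-\fa\|_\infty^2\le C\psi_T^2 .
\]
\end{Proposition}

This is Proposition~1 of PTPK, and the rate goes back to \citet{S82}. The proof in PTPK imports an exponential bound for the smallest eigenvalue of $B(x)$ from \citet{CST24} and establishes reproduction identities for the weights of the estimator. It then treats the bias and the variance by separate covering arguments, with a scalar and a vector Bernstein inequality.

The proof in Appendix~\ref{app:A} works directly with \eqref{normal}. Let $\Gamma$ be the largest deviation of $A$ and $B$ from their means. We show that, for every realization of the data,
\begin{equation}\label{key}
\|\hfa_T-\fa\|_\infty\le Ch^{-k}(h^\beta+\Gamma).
\end{equation}
The matrix $B(x)$ can be nearly singular only if $\Gamma$ exceeds a constant, and in that case \eqref{key} holds because the estimator is bounded. So no separate probability bound for the eigenvalues is needed, and it only remains to show that $\E\Gamma^2\le Ch^{2\beta}$. Comparing $B$ with its mean is a classical device \citep{AT07}, as is the reduction of a supremum to a grid \citep[Chapter~1]{T09}.

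\subsection{Upper bound for the regret}

\begin{Theorem}[Passive upper bound]\label{th:upper}
In the setting of Proposition~\ref{prop:lpe}, let $\hat z_1$ be arbitrary, and for $i\ge2$ let $\hat z_i$ minimize $\hfa_i$ over $\cube$. Then
\begin{equation}\label{passive-rates}
\supf\E_f\,r_f(\hat z_T)\le C\psi_T,\qquad \supf\sum_{i=1}^T\E_f\,r_f(\hat z_i)\le CT\psi_T .
\end{equation}
\end{Theorem}

This is Theorem~1 of PTPK. If $\hfa_i$ does not attain its infimum, any point where it is within $\psi_i$ of the infimum serves equally well.

\section{Polynomial time algorithms}\label{sec:poly}

Both algorithms search a finite set of candidate points, whose size is governed by the exponent
\[
\gamma_0=\frac{d\kappa}{\rho}=\frac{d\max(1,\beta-k)}{2\beta+d}.
\]
The two theorems of this section are proved in Appendix~\ref{app:C}.

\subsection{Passive design}

\begin{Theorem}[Random grid]\label{th:grid}
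In the setting of Proposition~\ref{prop:lpe}, let $\hat z_1$ be arbitrary. For $i\ge2$, let $\hat z_i$ minimize $\hfa_i$ over $V_i\ge i^{\gamma_0}$ i.i.d.\ uniform points of $\cube$, which need not be independent of the data. Then \eqref{passive-rates} holds.
\end{Theorem}

This procedure is due to PTPK. Their Proposition~2 and Theorem~2 are the case $V_i=\lceil i^\gamma\rceil$ with $\gamma>\gamma_0$.

\subsection{Sequential design}\label{sec:seq}

Here two moments of the noise suffice.

\begin{description}
\item[Assumption 2$'$] For all $i$, $\E[\xi_i\mid\mathcal F_{i-1}]=0$ and $\E[\xi_i^2\mid\mathcal F_{i-1}]\le\sigma^2$.
\end{description}

Like \citet{LWS21}, we regard the cells of a partition as arms and fit a polynomial in each. We choose among the cells by median elimination \citep{EMM06}. For fixed-budget halving and its simple regret, see also \citet{KKS13} and \citet{ZSSJ23}.

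Let $u_1,\dots,u_D$ be the $D=(\ell+1)^d$ points of $\{0,\frac1{\ell+1},\dots,\frac{\ell}{\ell+1}\}^d$. Let $\Lambda_1,\dots,\Lambda_D$ be the corresponding products of univariate Lagrange polynomials, so that $p=\sum_\nu p(u_\nu)\Lambda_\nu$ for every polynomial $p$ of degree at most $\ell$.

Consider first a fixed budget of $n\ge8D$ queries. Let $h$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $8Dh^{-(2\beta+d)}\le n$. Divide $\cube$ into $h^{-d}=2^J$ cells $Q=x_Q+h\cube$. The \emph{nodes} of $Q$ are the points $x_Q+hu_\nu$. Interpolating values $y\in\real^D$ at the nodes and differentiating gives
\[
\mathcal I_Q[y](x)=h^{-k}\sum_{\nu=1}^Dy_\nu\,\Lambda_\nu^{(\alpha)}\Big(\frac{x-x_Q}{h}\Big).
\]
Let $G_Q\subset Q$ be a regular grid of $\lceil h^{1-(\beta-k)/\rho}\rceil^d$ points, such that every point of $Q$ is within sup-distance $h^{(\beta-k)/\rho}$ of $G_Q$. Start from the set $\mathcal S_0$ of all cells, and perform rounds $j=0,\dots,J$ as follows, breaking ties by a fixed rule.

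\begin{enumerate}
\item For each $Q\in\mathcal S_j$, query each node of $Q$ exactly $n_j=\lceil(3/2)^jh^{-2\beta}\rceil$ times. Put $\hat g_{Q,j}=\mathcal I_Q[\bar Y]$, where $\bar Y$ lists the $D$ averages of these new responses.
\item If $j<J$, let $\mathcal S_{j+1}$ be the half of $\mathcal S_j$ with the lowest scores $\min_{G_Q}\hat g_{Q,j}$.
\item If $j=J$, one cell $Q$ remains. Return a minimizer of $\hat g_{Q,J}$ over $G_Q$.
\end{enumerate}

The budget is respected, since
\[
\sum_{j=0}^JD\,2^{-j}h^{-d}n_j\le2Dh^{-(2\beta+d)}\sum_{j\ge0}(3/4)^j\le n.
\]
Any remaining queries are made at the origin and ignored. For $n<8D$, the procedure returns the origin.

The full strategy runs this procedure on consecutive blocks of $n=1,2,4,\dots$ queries. At time $i$, it recommends the point $\hat z_i$ returned by the last completed block.

\begin{Theorem}[Sequential upper bound]\label{th:seq}
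Under Assumption 2$'$, this strategy satisfies
\[
\supf\E_f\,r_f(\hat z_T)\le CT^{-\kappa},\qquad \supf\sum_{i=1}^T\E_f\,r_f(\hat z_i)\le CT^{1-\kappa}.
\]
It uses $O(T+T^{\gamma_0})$ arithmetic operations up to time $T$.
\end{Theorem}

No logarithm appears because the loss in one round is controlled by the \emph{average} estimation error over the cells, whereas \eqref{plugin} involves the largest error.

\section{Lower bound}\label{sec:lower}

We use the noise condition of PTPK, making explicit that the noise is independent of $\tau$. We write $\KL$ for the Kullback--Leibler divergence.

\begin{description}
\item[Assumption 4] The $\xi_i$ are identically distributed, and $\xi_i$ is independent of $\mathcal F_{i-1}$. There are $I_0,v_0>0$ such that the law $F_v$ of $\xi_1+v$ satisfies $\KL(F_0,F_v)\le I_0v^2$ for $|v|\le v_0$.
\end{description}

\begin{Theorem}[Lower bounds]\label{th:lower}
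Under Assumption 4, for all $T\ge2$,
\[
R_T^S\ge cT^{-\kappa},\qquad R_T^*\ge cT^{1-\kappa},\qquad R^S_{T,\mathrm{pas}}\ge c\psi_T,\qquad R^*_{T,\mathrm{pas}}\ge cT\psi_T .
\]
\end{Theorem}

The proof, in Appendix~\ref{app:B}, uses the standard family of bumps, as do PTPK. Its sequential part follows the argument of \citet{ACFS02} for finitely many arms; for $k=0$ that rate is due to \citet{WBS19}. Its passive part is a form of Fano's method.

\begin{Corollary}[Minimax rates]\label{cor}
Suppose that the noise satisfies Assumption 4 and is centered and sub-Gaussian, for example i.i.d.\ $\mathcal N(0,\sigma^2)$. Then, for all $L>0$, $d\ge1$ and $0\le k<\beta$,
\[
R_T^*\asymp TR_T^S\asymp T^{\frac{\beta+d+k}{2\beta+d}},\qquad
R^*_{T,\mathrm{pas}}\asymp TR^S_{T,\mathrm{pas}}\asymp T^{\frac{\beta+d+k}{2\beta+d}}\log(T)^{\frac{\beta-k}{2\beta+d}} .
\]
\end{Corollary}

Indeed, such noise satisfies Assumption 2$'$ under any design, and Assumptions 1 and 2 under the i.i.d.\ uniform design, so Theorems~\ref{th:grid}--\ref{th:lower} apply.

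Theorem~3 of PTPK asserts that Assumption 4 implies $R_T^*\ge cT\psi_T$ and $R_T^S\ge c\psi_T$ for large $T$, with $c$ independent of $T$. By Corollary~\ref{cor}, both assertions fail for Gaussian noise. The error is in the bound on the divergences at the end of their Appendix~B. For bumps $f_j$ with disjoint supports, that step uses
\[
\sum_j\E_{f_j}\big[f_j^2(X_i)\big]\le\max_x\sum_jf_j^2(x).
\]
This is valid if $X_i$ has the same law under every $f_j$, as it does for a passive design. For a sequential design, the expectations are taken under different laws and cannot be merged. A learner who has found the bump can query it whichever $j$ is true, and then each term on the left can be comparable to the right-hand side.

\appendix

\section{Proof of the upper bound}\label{app:A}

We drop the subscript $f$ from $\E_f$. The bandwidth satisfies
\begin{equation}\label{bandwidth}
h\le a,\qquad Th^{2\beta+d}=a^{2\beta+d}\log T .
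\end{equation}

\begin{Lemma}\label{lem:max}
In the setting of Proposition~\ref{prop:lpe}, let $g:\real^d\to\real$ be Lipschitz and compactly supported. Let either $W_i=1$ for all $i$, or $W_i=Y_i$ for all $i$. Put
\[
\zeta_i(x)=W_i\,g\Big(\frac{X_i-x}{h}\Big),\qquad S(x)=\frac1{Th^d}\sum_{i=1}^T\big(\zeta_i(x)-\E\zeta_i(x)\big).
\]
Then $\E\|S\|_\infty^2\le Ch^{2\beta}$, where $C$ may also depend on $g$.
\end{Lemma}

\begin{proof}
Fix $x$ and write $\zeta_i=\zeta_i(x)$. By Assumption~2 and $|f|\le L$, for each fixed $b>0$ the quantity $\E[e^{b|W_i|}\mid X_i]$ is bounded by a constant. Also, $g$ is bounded, and $g((X_i-x)/h)\neq0$ with probability at most $Ch^d$. Hence $\E[\zeta_i^2e^{a^\beta|\zeta_i|}]\le Ch^d$. The inequalities $e^y\le1+y+y^2e^{|y|}$ and $\log(1+y)\le y$ then give
\[
\log\E\exp\big(\pm h^\beta(\zeta_i-\E\zeta_i)\big)\le Ch^{2\beta+d}.
\]
By independence and \eqref{bandwidth}, $\E\exp(Th^{\beta+d}|S(x)|)\le2T^C$.

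Let $G$ be an $h^{\beta+d+1}$-net of $\cube$ with at most $T^C$ points, and let $M=Th^{\beta+d}\max_G|S|$. Summing over $G$ gives $\E e^M\le T^{C_1}$. For $u\ge0$ we have $M^2\le2u^2+2(M-u)_+^2\le2u^2+4e^{M-u}$. Taking $u=C_1\log T$ yields $\E M^2\le C\log^2T$. By \eqref{bandwidth}, this says that $\E\max_G|S|^2\le Ch^{2\beta}$.

Finally, since $g$ is Lipschitz,
\[
\|S\|_\infty\le\max_G|S|+\frac{Ch^\beta}{T}\sum_{i=1}^T\big(|W_i|+\E|W_i|\big),
\]
and the last term has second moment at most $Ch^{2\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lpe}]
Write $\bar A=\E A$, $\bar B=\E B$ and
\[
\Gamma=\sup_{x\in\cube}\big(\|A(x)-\bar A(x)\|+\|B(x)-\bar B(x)\|\big).
\]
The product of $K$ with a polynomial is Lipschitz and compactly supported. So Lemma~\ref{lem:max} applies to every entry of $A-\bar A$ and $B-\bar B$, and $\E\Gamma^2\le Ch^{2\beta}$. As $h^{\beta-k}=a^{\beta-k}\psi_T$, it suffices to prove \eqref{key}. Fix $x$, omit it from the notation, and let $\Omega=\{u:x+hu\in\cube\}$.

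\emph{The expected equations.} Put $\delta=\min(\Delta/\sqrt d,1/(2a))$. Since $h\delta\le1/2$, the set $\Omega$ contains one of the $2^d$ cubes obtained from $[0,\delta]^d$ by changing signs of coordinates. On each of these cubes, $K\ge c_K$ and the components of $U$ are linearly independent. Hence there is a constant $\lambda>0$, independent of $x$ and $T$, such that
\[
\bar B=\int_\Omega U(u)U(u)^\top K(u)\,du\succeq2\lambda I.
\]
Let $\theta=(h^{|s|}f^{(s)}(x))_{|s|\le\ell}$. Then $\|\theta\|\le C$ and $U(u)^\top\theta=p_x(x+hu)$. Assumption~2 implies $\E[\xi_i\mid X_i]=0$, so \eqref{taylor} gives
\[
\|\bar A-\bar B\theta\|=\Big\|\int_\Omega(f-p_x)(x+hu)\,U(u)K(u)\,du\Big\|\le Ch^\beta .
\]

\emph{The observed equations.} If $\Gamma\le\lambda$, then $B\succeq\lambda I$, and \eqref{normal} gives
\[
\lambda\|\hat\theta-\theta\|\le\|A-B\theta\|\le\|\bar A-\bar B\theta\|+(1+\|\theta\|)\Gamma\le C(h^\beta+\Gamma).
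\]
This implies \eqref{key}, because $h^{-k}\theta_\alpha=\fa(x)$ lies in $[-L,L]$, so that projection cannot increase the error. If $\Gamma>\lambda$, the error is at most $2L\le(2La^k/\lambda)h^{-k}\Gamma$, and \eqref{key} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By \eqref{plugin} with $G=\cube$ and Proposition~\ref{prop:lpe}, $\E\,r_f(\hat z_i)\le C\psi_i$ for $i\ge2$. Now sum over $i$, using \eqref{sums}.
\end{proof}

\section{Proof of the lower bound (Theorem~\ref{th:lower})}\label{app:B}

Besides the chain rule for $\KL$, we use two standard inequalities \citep[Chapter~4]{BLM13}. For probability measures $P,P'$, an event $E$ and a bounded random variable $W$,
\begin{equation}\label{info}
|P(E)-P'(E)|\le\sqrt{\KL(P,P')/2},\qquad \E_PW\le\KL(P,P')+\log\E_{P'}e^W .
\end{equation}

\paragraph{The family of functions.}
Let $\varphi(u)=-u^\alpha\chi(u)$, where $\chi:\real^d\to[0,1]$ is smooth, has compact support in $(0,1)^d$, and equals $1$ on some ball. Then $|\varphi|\le1$ and $\min\varphi^{(\alpha)}\le-1$. For an integer $m\ge4$, put $h=1/m$ and $N=m^d\ge 4$. Let $Q_j=x_j+h(0,1)^d$, $1\le j\le N$, be the open cells of the regular partition of $\cube$. Define
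\[
f_0=0,\qquad f_j(x)=\varepsilon h^\beta\varphi\Big(\frac{x-x_j}{h}\Big).
\]
The derivatives of $f_j$ of order at most $\ell$ are bounded by $C\varepsilon$, and for $|s|=\ell$,
\[
|f_j^{(s)}(x)-f_j^{(s)}(y)|\le C\varepsilon h^{\beta-\ell}\min(1,\|x-y\|/h)\le C\varepsilon\|x-y\|^{\beta-\ell}.
\]
Thus $f_j\in\holder$ if the constant $\varepsilon\in(0,v_0]$ is small enough.

Fix a strategy. Let $\proba_j$ be the law of $(\tau,(X_t,Y_t)_{t\le T})$ under $f_j$, with expectation $\E_j$. Fix $i\le T$, consider the disjoint events $E_j=\{\hat z_i\in Q_j\}$, and put $\pi=N^{-1}\sum_{j=1}^N\proba_j(E_j)$. Since $f_j^{(\alpha)}$ vanishes outside $Q_j$,
\begin{equation}\label{reduction}
\frac1N\sum_{j=1}^N\E_j\,r_{f_j}(\hat z_i)\ge\varepsilon h^{\beta-k}(1-\pi).
\end{equation}
We show that $\pi\le3/4$, for choices of $m$ and $\varepsilon$ that do not depend on $i$. The bounds on the simple regret then follow from \eqref{reduction} with $i=T$, and those on the cumulative regret by summing \eqref{reduction} over $i$.

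Let $T_j$ be the number of queries in $Q_j$, so that $\sum_jT_j\le T$. By translation, $\KL(F_v,F_0)=\KL(F_0,F_{-v})$. The chain rule and Assumption~4 therefore give
\begin{equation}\label{kl}
\KL(\proba_0,\proba_j)\le I_0\varepsilon^2h^{2\beta}\,\E_0T_j,\qquad
\KL(\proba_j,\proba_0)\le I_0\varepsilon^2h^{2\beta}\,\E_jT_j .
\end{equation}
Put $\eta=I_0\varepsilon^2Th^{2\beta+d}$.

\paragraph{Sequential strategies.}
By \eqref{kl}, the average of $\KL(\proba_0,\proba_j)$ over $j$ is at most $\eta$. The first inequality in \eqref{info} and concavity of the square root give
\[
\pi\le\frac1N+\sqrt{\eta/2}.
\]
Take $m=\lceil4T^{1/(2\beta+d)}\rceil$. Then $h^{\beta-k}\ge cT^{-\kappa}$ and $\eta\le I_0\varepsilon^2$, so $\pi\le3/4$ for small $\varepsilon$.

\paragraph{Passive strategies.}
Now $\E_jT_j=\E_0T_j$, so the average of $\KL(\proba_j,\proba_0)$ is also at most $\eta$. The second inequality in \eqref{info}, with $W=\log(N)\mathbf 1_{E_j}$, gives
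\[
\proba_j(E_j)\log N\le\KL(\proba_j,\proba_0)+\log\big(1+N\proba_0(E_j)\big).
\]
Averaging over $j$ and using concavity of the logarithm, we get $\pi\log N\le\eta+\log2$. Take $m=\lceil4(T/\log T)^{1/(2\beta+d)}\rceil$. Then $h^{\beta-k}\ge c\psi_T$ and $\eta\le I_0\varepsilon^2\log T$. Moreover, $\log N\ge\frac{d}{2(2\beta+d)}\log T$, because $T/\log T\ge\sqrt T$. Hence $\pi\le1/2+\eta/\log N\le3/4$ for small $\varepsilon$. \hfill$\square$

\section{Proofs for the polynomial time algorithms}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{th:grid}]
Let $R$ be the sup-distance from $x^*$ to the nearest of the $V_i$ points. For $0\le t\le1$, the set $\{x\in\cube:\|x-x^*\|_\infty\le t\}$ has volume at least $t^d$, so $\proba(R>t)\le e^{-V_it^d}$. Integration gives $\E R\le CV_i^{-1/d}$, and Jensen's inequality gives $\E R^\rho\le CV_i^{-\rho/d}\le Ci^{-\kappa}$. By \eqref{plugin}, \eqref{taylor} and Proposition~\ref{prop:lpe}, for $i\ge 2$,
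\[
\E\,r_f(\hat z_i)\le2\,\E\|\hfa_i-\fa\|_\infty+C\,\E R^\rho\le C\psi_i .
\]
We conclude by \eqref{sums}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seq}]
The last block completed by time $i$ has length at least $i/4$. In view of \eqref{sums}, it suffices to show that a block of length $n$ returns a point $\hat z$ with $\E\,r_f(\hat z)\le Cn^{-\kappa}$. This is trivial for $n<8D$. For $n\ge8D$, the choice of $h$ gives $h^{\beta-k}\le Cn^{-\kappa}$.

\emph{Approximation.} Let $g_Q=\mathcal I_Q[(f(x_Q+hu_\nu))_\nu]$ be the noiseless counterpart of $\hat g_{Q,j}$. The linear map $\mathcal I_Q$ sends the node values of $p_{x_Q}$ to $p_{x_Q}^{(\alpha)}$, and it satisfies
\begin{equation}\label{stability}
\sup_Q|\mathcal I_Q[y]|\le Ch^{-k}\sum_\nu|y_\nu|.
\end{equation}
Using \eqref{taylor} with $s=0$ and with $s=\alpha$, we obtain
\begin{equation}\label{approx}
\sup_Q|g_Q-\fa|\le\sup_Q|g_Q-p_{x_Q}^{(\alpha)}|+\sup_Q|p_{x_Q}^{(\alpha)}-\fa|\le Ch^{\beta-k}.
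\end{equation}
Put $\mu_Q=\min_{G_Q}g_Q$ and $m_j=\min_{Q\in\mathcal S_j}\mu_Q$. Some grid point is within sup-distance $h^{(\beta-k)/\rho}$ of $x^*$, so \eqref{taylor} and \eqref{approx} give
\begin{equation}\label{start}
m_0\le\fa(x^*)+Ch^{\beta-k}.
\end{equation}

\emph{Noise.} For $Q\in\mathcal S_j$, let $e_{Q,j}=\max_{G_Q}|\hat g_{Q,j}-g_Q|$. The score of $Q$ differs from $\mu_Q$ by at most $e_{Q,j}$. Round $j$ starts at a deterministic time, and the history $\mathcal H_j$ before that time determines $\mathcal S_j$ and all the queries of the round. By Assumption~2$'$, the average noise at each node therefore has second moment at most $\sigma^2/n_j$ given $\mathcal H_j$. By \eqref{stability},
\[
\E[e_{Q,j}\mid\mathcal H_j]\le\epsilon_j:=Ch^{\beta-k}(2/3)^{j/2}\qquad\text{for } Q\in\mathcal S_j.
\]

\emph{Elimination.} Let $j<J$, and let $Q^*$ be the first cell of $\mathcal S_j$, in a fixed order, with $\mu_{Q^*}=m_j$. It is $\mathcal H_j$-measurable. We claim that
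\[
m_{j+1}\le m_j+e_{Q^*,j}+\frac2{|\mathcal S_j|}\sum_{Q\in\mathcal S_j}e_{Q,j}.
\]
If $Q^*$ survives, then $m_{j+1}=m_j$. Otherwise, every survivor $Q$ has a score no larger than that of $Q^*$, so $m_{j+1}\le\mu_Q\le m_j+e_{Q^*,j}+e_{Q,j}$. Averaging over the $|\mathcal S_j|/2$ survivors proves the claim. Taking expectations gives $\E m_{j+1}\le\E m_j+3\epsilon_j$.

In the last remaining cell $Q$, we have $g_Q(\hat z)\le m_J+2e_{Q,J}$. Together with \eqref{approx} and \eqref{start}, this yields
\[
\E\,r_f(\hat z)\le Ch^{\beta-k}+3\sum_{j=0}^J\epsilon_j\le Ch^{\beta-k}\le Cn^{-\kappa}.
\]

\emph{Cost.} Averaging the responses takes $O(n)$ operations. So does sorting the scores, since there are at most $n^{d/(2\beta+d)}$ cells and their number halves in each round. The grids $G_Q$ contain $O(n^{\gamma_0})$ points in total, and round $j$ visits a fraction $2^{-j}$ of them. Summing over the rounds and the blocks gives $O(T+T^{\gamma_0})$.
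\end{proof}

\end{document}
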